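# The Approximability of Pooling Problems with Single-Flow Constraints

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A single-flow constraint allows a pool in a blending network to use only one entering arc, or only one leaving arc. Haugland introduced four pooling problems with such constraints and proved that they are NP-hard. We determine, up to small gaps, how well the maximum profit can be approximated in each of them.

Suppose first that the number $k$ of qualities is fixed. In the two problems where every pool has a single outlet, we give a randomized polynomial algorithm with ratio $3k+5+\varepsilon$. For large $k$, ratio $(k+1)/13$ is unattainable unless NP ⊆ BPP. In the other two problems, we obtain the randomized ratio $O_k(d^k)$, where $d$ is the largest in-degree of a pool. Ratio $d^{k-\varepsilon}$ is NP-hard for every $k\ge1$ and arbitrarily large $d$.

When $k$ is part of the input and P ≠ NP, the best ratio equals the number of sinks in two of the problems, and no finite ratio is attainable in the other two.

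## KEYWORDS

Network flow, pooling problem, approximation algorithms, computational complexity

## 1 INTRODUCTION

When raw materials are blended on their way to the customer, a flow plan must control composition as well as volume. The *pooling problem*, which goes back to Haverly [14], models this in a network of sources, pools and sinks. Materials of known composition are mixed in the pools and mixed again at the sinks, where upper bounds on the concentrations apply.

The standard problem is strongly NP-hard with one pool [2], and also with one quality [12]. Overviews of hard and tractable cases are found in [5, 16]. Dey and Gupte [8] showed that serving only the best sink approximates the profit within a factor equal to the number $n$ of sinks. They also showed that the factor $n^{1-\varepsilon}$ is hard to achieve.

Haugland [13] studied four variants in which each pool is restricted to one active entering arc, to one active leaving arc, to both, or to either. They admit mixed integer linear formulations, and their solutions are feasible in the standard problem. The main complexity result [13, Proposition 3.1] is that all four are NP-hard. The one-sink algorithm of [8] applies to two of them. Beyond this, we know of no approximation ratio or inapproximability ratio stated for these problems. The stable set reduction for the standard problem does not transfer, because it uses one pool, and with one pool all four variants are solved by enumeration.

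In the current work, NP-hardness is replaced by matching or nearly matching upper and lower bounds on the approximation ratio. The problems are defined in Section 2. Section 3 states the theorem and proves the lower bounds. Section 4 gives two tools that are used by the algorithms in Sections 5–6.

Several ingredients are borrowed:

- Two of the lower bounds rest on theorems of Lee, Svensson and Thiery [15] and of Minzer and Zheng [18].
- The random-order rounding in Section 4 adapts that of Feige et al. [10] to divisible resources.
- Section 5 uses disjunctive programming [4], barycentric spanners [3], $\ell_1$-sampling in a well-conditioned basis [7], and an attenuation rule in the style of Alaei [1].
- Fixing most variables of a constraint at random, as in Section 6, is known from constraint satisfaction [17].

The main new difficulty is that quality bounds must hold exactly. An arbitrarily small rounding error may make the entire flow into a sink infeasible. Section 5 shows how such errors can be cancelled.

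## 2 NOTATION AND PROBLEM DEFINITION

We follow the notation of [13]. The node set $N$ consists of sources $S$, pools $P$ and sinks $T$, and every arc belongs to $S\times P$ or $P\times T$. Node $i$ has capacity $b_i>0$, and arc $(i,j)$ has unit cost $c_{ij}$ of arbitrary sign. There are $k$ qualities. The vector $q_s\in\mathbb Q^k$ holds the concentrations at source $s$, and $q_t\in\mathbb Q^k$ holds the upper bounds at sink $t$. All data are rational, and $L$ is their encoding length. Let $S_p$ be the set of sources adjacent to pool $p$, and let $d=\max_p|S_p|\geq 1$.

Let $H$ be the set of paths $(s,p,t)$, and $H_i$ the set of paths through node $i$. Path $h=(s,p,t)$ has *profit* $g_h=-c_{sp}-c_{pt}$ and *excess* $e_h=q_s-q_t$. A *flow* is a vector $x\in\mathbb R^H_+$. Its profit is $g\cdot x$, and its load at node $i$ is $x(i)=\sum_{h\in H_i}x_h$. The flow is *on specification* if
$$\sum_{h\in H_t}x_he_h\le0\qquad(t\in T).$$
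It is *admissible* if, in addition, $x(i)\le b_i$ for all $i\in N$. An arc is *active* if it lies on a path with positive flow.

*Definition 2.1* ([13], in path form). Each problem asks for an admissible flow of maximum profit, subject to one condition on every pool.

- SINGLE-IN: at most one entering arc is active.
- SINGLE-OUT: at most one leaving arc is active.
- SINGLE-IN-AND-OUT: both of these conditions hold.
- SINGLE-IN-OR-OUT: at least one of them holds.

Once the permitted arcs are selected, each problem is a linear program (LP). The zero flow is feasible, so the optimal profit OPT is nonnegative. An algorithm has *ratio* $\alpha$ if it always returns a feasible flow, and the expected profit is at least $\mathrm{OPT}/\alpha$. Randomized algorithms may sample from rational distributions.

Some constructions below use negative concentrations. An increasing affine transformation of each quality moves them into $[0,1]$ without changing the feasible flows.

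## 3 COMPLEXITY

**THEOREM 3.1.**

**(a)** *For every fixed $k\ge0$ and $\varepsilon>0$, SINGLE-OUT and SINGLE-IN-AND-OUT have randomized polynomial algorithms with ratio $3k+5+\varepsilon$. Unless NP ⊆ BPP, for every sufficiently large fixed $k$, neither has a polynomial algorithm with ratio $(k+1)/13$.*

**(b)** *For every fixed $k\ge0$, SINGLE-IN and SINGLE-IN-OR-OUT have randomized polynomial algorithms with ratio $10(k+2)(2d)^k$. For every fixed $k\ge1$ and $\varepsilon>0$, there are arbitrarily large constants $d$ for which ratio $d^{k-\varepsilon}$ is NP-hard in both problems. In particular, every constant ratio is NP-hard already with one quality.*

**(c)** *When $k$ is part of the input, SINGLE-OUT and SINGLE-IN-OR-OUT have polynomial algorithms with ratio $|T|$. For every fixed $|T|\ge2$, any smaller ratio is NP-hard.*

**(d)** *When $k$ is part of the input, deciding whether $\mathrm{OPT}>0$ in SINGLE-IN or SINGLE-IN-AND-OUT is NP-hard, and W[1]-hard with parameter $k$, even if $|T|=1$.*

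The algorithms in (a) and (b) are given in Sections 5 and 6. The remaining claims are proved in this section.

### 3.1 A Fixed Number of Qualities

An instance of $(k+1)$-DIMENSIONAL MATCHING consists of disjoint sets $V_0,\dots,V_k$ and a set of tuples in $V_0\times\dots\times V_k$. The task is to find a largest set of pairwise disjoint tuples. Unless NP ⊆ BPP, for every $\varepsilon>0$ and all sufficiently large $k$, no polynomial algorithm has ratio $(k+1)/(12+\varepsilon)$ [15, Theorem 1.1]. The next result therefore gives the lower bound in (a). Later improvements of the constant (see [18, 19]) carry over as well.

**PROPOSITION 3.2.** *For $k\geq1$, there is a value-preserving reduction from $(k+1)$-DIMENSIONAL MATCHING to SINGLE-OUT and to SINGLE-IN-AND-OUT with $k$ qualities.*

PROOF. Give each element a source and a pool of capacity 1, joined by an arc. For elements of $V_0$, this arc has cost $-1$, and all concentrations are 1. For elements of $V_j$ with $j\ge1$, the concentration is $-1$ in quality $j$ and 0 in the others. Give each tuple a sink of capacity $k+1$ with $q_t=0$, adjacent to the pools of its elements. All other costs are zero. Since $d=1$, the two problems coincide.

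A sink earns at most 1, and it earns a positive amount only if it receives flow from all its $k+1$ pools. Hence the profitable sinks form a matching whose size is at least the profit. Conversely, a matching earns 1 per tuple by unit flows. □

An instance of $(k+1)$-CSP has variables with labels in $\{1,\dots,R\}$ and a list of constraints. Each constraint specifies the accepted label tuples for $k+1$ distinct variables. We use the following consequence of [18, Theorem 1.4]. For every $k\ge1$ and $\varepsilon'>0$, there are arbitrarily large constants $R$ for which it is NP-hard to distinguish between these two cases:

- some labeling satisfies at least half of the constraints;
- no labeling satisfies more than a fraction $R^{-(1-\varepsilon')k}$ of them.

**PROPOSITION 3.3.** *Fix $k\ge1$. From a $(k+1)$-CSP instance in which at most $\sigma$ constraints can be satisfied simultaneously, and $\sigma$ is attained, one can construct in polynomial time a network with $k$ qualities and $d=R$, and a number $C>0$, such that*
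$$C\sigma/2\le\mathrm{OPT}\le2(k+1)^{k+1}C\sigma$$
*holds for both SINGLE-IN and SINGLE-IN-OR-OUT.*

PROOF. We may assume that $\sigma\ge1$. Put $\Lambda=2kR+1$, $\Gamma=R\Lambda$ and $\eta=1/(kR+1)$. For each variable $v$, create pools $(v,0),\dots,(v,k)$. Each pool has $R$ private sources, one for each label $a$:

- At pool $(v,0)$, source $a$ has concentration $a\Lambda$ in every quality, and its arc has cost $-a\Lambda$.
- At pool $(v,j)$ with $j\ge1$, source $a$ has concentration $-\Gamma a$ in quality $j$ and 0 in the others. Its arc has cost $\Gamma a^2$.

For each constraint on $(v_0,\dots,v_k)$ and each accepted tuple $(a_0,\dots,a_k)$, create $W=|P|\Gamma/\eta$ identical sinks of capacity 1. Write $Q=a_0\Lambda-1$ and $\mu=2(a_1+\dots+a_k)$, so that $1\le Q<\Gamma$ and $2\le\mu\le\Lambda-1$. Each of these sinks has bound $Q$ in every quality, and is adjacent to the pools $(v_j,j)$, $0\le j\le k$. The arc from $(v_0,0)$ costs $a_0\Lambda-\mu-\eta$. For $j\ge1$, the arc from $(v_j,j)$ costs $\Gamma a_j^2+\mu Q$. Sources and pools have capacity $|T|$.

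Consider one such sink, and suppose that it receives flow from pool $(v_j,j)$ only through source $a'_j$. Call the corresponding path $j$.

- Path 0 has profit $\mu+\eta+(a_0'-a_0)\Lambda$, and excess $1+(a_0'-a_0)\Lambda$ in every quality.
- Path $j\ge1$ has profit $-\Gamma((a_j')^2+a_j^2)-\mu Q<0$. Its excess is $-Q-\Gamma a'_j$ in quality $j$, and $-Q$ in the others.

For any $\nu\in\mathbb R^k_+$, the profit at the sink is at most $\sum_h(g_h-\nu\cdot e_h)x_h$. With $\nu=(2a_1,\dots,2a_k)$, the *reduced profits* $g_h-\nu\cdot e_h$ are
$$\eta-(\mu-1)(a_0'-a_0)\Lambda\ \text{ for path }0,\qquad-\Gamma(a_j'-a_j)^2\ \text{ for path }j\ge1.\tag{1}$$

We first show that the sink earns nothing if $a'\ne a$. If $a_0'<a_0$, all path profits are negative. If $a_0'>a_0$, all reduced profits in (1) are nonpositive.

Now let $a'_0=a_0$ and $a_j'\ne a_j$ for some $j\geq1$. Increase $\nu_j$ by $k\eta$, and decrease every other multiplier by $\eta$. The multipliers remain nonnegative, and their sum grows by $\eta$. The reduced profit of path 0 becomes zero. That of a path $i\notin\{0,j\}$ changes by $Q\eta-\Gamma a_i'\eta\le0$. That of path $j$ becomes at most
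$$-\Gamma+Q\eta+\Gamma Rk\eta\le\Gamma(-1+\eta+kR\eta)=0.$$
So the sink earns nothing in this case either.

If $a'=a$, then (1) bounds the profit by $\eta$. For a lower bound, put $x_j=\theta/a_j$ for $j\ge1$, and $x_0=\theta\Gamma+Q\sum_{j\ge1}x_j$. Choose $\theta>0$ so that the total flow is 1. All quality constraints are tight, so the profit is $\eta x_0\ge\eta/2$.

Let $C=W\eta=|P|\Gamma$. Giving all pools of each variable its optimal label yields a SINGLE-IN flow of profit at least $C\sigma/2$.

Conversely, take any SINGLE-IN-OR-OUT flow. A pool with several active sources serves one sink, so at most $|P|$ sinks receive flow from such pools. No path has profit above $\Gamma$, so these sinks earn at most $C$ in total. Label each pool that has exactly one active source by that source, and label the other pools arbitrarily. The remaining sinks earn at most $C\sigma'$, where $\sigma'$ counts the constraints that accept the labels of $(v_0,0),\dots,(v_k,k)$.

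Let each variable independently copy the label of a uniformly random one of its pools. Each of these $\sigma'$ constraints is then satisfied with probability at least $(k+1)^{-(k+1)}$. Thus $\sigma'\le(k+1)^{k+1}\sigma$, and the profit is at most $C(\sigma'+1)\le2(k+1)^{k+1}C\sigma$. □

The resulting gap is at least $R^{(1-\varepsilon')k}/(8(k+1)^{k+1})$. With $\varepsilon'=\varepsilon/(2k)$ and $R$ large, it exceeds $d^{k-\varepsilon}$. This proves the lower bound in (b).

### 3.2 An Arbitrary Number of Qualities

PROOF OF THEOREM 3.1(c). The upper bound is the argument of [8]. For each sink $t$, compute the best admissible flow supported on $H_t$. It is feasible in both problems. The restriction of an optimal flow to $H_t$ is admissible, so the best of these flows earns at least $\mathrm{OPT}/|T|$.

For the lower bound, we reduce from the NP-complete SET SPLITTING problem [11]. Given a family $\mathcal F$ of subsets of $U$, it asks for a partition of $U$ into two parts that both meet every member of $\mathcal F$.

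Create $n\ge2$ sinks with $q_t=0$. Each sink is fed by a private source of capacity 1 through a private pool, along a path of profit 1. For each pair $\pi$ of sinks and each $u\in U$, create a pool $p_{\pi u}$, adjacent to both sinks in $\pi$ and to two new sources $s^+_{\pi u}$ and $s^-_{\pi u}$. All other costs are zero, and all other capacities are $2n|U|+1$. The qualities are as follows, with unspecified concentrations equal to zero.

- For each $(\pi,u)$, two qualities take the values $(1,-1)$ at $s^+_{\pi u}$ and $(-1,1)$ at $s^-_{\pi u}$.
- For each $\pi$ and $F\in\mathcal F$, one quality takes the value 1 at the private sources of the sinks in $\pi$. It takes the value $-1$ at $s^\pm_{\pi u}$ for all $u\in F$.

Suppose that a splitting exists. For every $\pi$, assign its two parts to the two sinks of $\pi$, and send one unit from each $s^\pm_{\pi u}$ to the assigned sink. Together with unit flows from the private sources, this is a SINGLE-OUT flow of profit $n$.

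Conversely, consider a SINGLE-IN-OR-OUT flow with profit above 1. Some pair $\pi$ consists of two profitable sinks. By the first group of qualities, any pool $p_{\pi u}$ in use has two active sources, and hence serves only one sink. By the second group, each sink in $\pi$ is served by some $p_{\pi u}$ with $u\in F$, for every $F\in\mathcal F$. This gives a splitting. Thus $\mathrm{OPT}=n$ in yes-instances, and $\mathrm{OPT}\le1$ otherwise. □

PROOF OF THEOREM 3.1(d). With one sink, the two problems coincide. We reduce from deciding whether a graph on $\{1,\dots,n\}$ has a clique of size $\omega$. This is NP-hard, and W[1]-hard with parameter $\omega$ [9].

For $1\le i\le\omega$, create a pool $p_i$ with one private source for each vertex $v$. For $i<j$, create a pool $p_{ij}$ with one private source for each ordered pair $(v,w)$ of adjacent vertices. Join all pools to one sink with $q_t=0$. All capacities and path profits are 1. Denote the path flows by $x_{i,v}$ and $x_{ij,vw}$.

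Any homogeneous linear equation in these flows can be imposed by two qualities with opposite concentrations. We require that all pools have equal load, and that for all $i<j$,
$$\sum_v v\,x_{i,v}=\sum_{(v,w)}v\,x_{ij,vw},\qquad\sum_w w\,x_{j,w}=\sum_{(v,w)}w\,x_{ij,vw}.$$
This takes $O(\omega^2)$ qualities. In a nonzero feasible flow, each $p_i$ selects a vertex $v_i$, and $p_{ij}$ must select $(v_i,v_j)$. Hence the $v_i$ form a clique. Conversely, a clique gives a feasible flow with load $1/|P|$ in every pool. □

## 4 RECIPES AND CONTENTION

A *recipe* is a flow that is on specification, has nonnegative profit, and is supported on at most $k+1$ paths with a common sink. Nonnegative combinations of recipes are on specification.

**LEMMA 4.1.** *If $x$ is on specification, there is a finite set of recipes whose sum is at most $x$ and whose total profit is at least $\max\{g\cdot x,0\}$.*

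PROOF. The restriction of $x$ to $H_t$ lies in a cone defined by nonnegativity and $k$ further inequalities. An extreme ray of this cone satisfies $|H_t|-1$ independent constraints with equality, so it has at most $k+1$ nonzero entries. Decompose each restriction into extreme rays, and discard the terms with negative profit. □

The next lemma merges flows that are proposed independently. Let $N'\subseteq N$. An *offer* $(X,\ell)$ consists of a flow $X$ on specification and *claims* $\ell_i\in[0,1]$, such that $X(i)\le\ell_ib_i$ for all $i\in N'$.

**LEMMA 4.2.** *Let agents $j=1,\dots,J$ make independent random offers $(X^j,\ell^j)$, each with finitely many outcomes. Assume that $\sum_j\sum_{i\in I}\mathbb E\ell^j_i\le m$ whenever $I$ is the set of nodes of $N'$ visited by a recipe. Order the agents uniformly at random, independently of the offers. Then there are flows $Y^j\le X^j$ on specification, with sum $Y$, such that:*

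1. *$Y(i)\le b_i$ for all $i\in N'$;*
2. *$Y^j(i)=0$ if an agent preceding $j$ has claim 1 at $i$;*
3. *$\mathbb E[g\cdot Y]\ge\frac1{m+1}\sum_j\mathbb E\max\{g\cdot X^j,0\}$.*

PROOF. Generate the order by independent uniform times $\tau_j\in[0,1]$. Apply Lemma 4.1 to each $X^j$. Multiply each of its recipes by
$$\prod_{j':\,\tau_{j'}<\tau_j}\ \prod_{i\in I}(1-\ell^{j'}_i),\tag{2}$$
where $I$ is the set of nodes of $N'$ visited by the recipe. Let $Y^j$ be the sum of the scaled recipes. Property 2 is immediate, and property 1 follows from
$$Y(i)\le b_i\sum_j\ell_i^j\prod_{j':\,\tau_{j'}<\tau_j}(1-\ell_i^{j'})=b_i\Big(1-\prod_j(1-\ell_i^j)\Big).$$

Fix the offer of $j$, one of its recipes, and $\tau_j=\tau$. Put $m_{j'}=1-\mathbb E\prod_{i\in I}(1-\ell_i^{j'})$. Then $m_{j'}\in[0,1]$ and $\sum_{j'}m_{j'}\le m$. By independence and Bernoulli's inequality, the expectation of (2) is
$$\prod_{j'\ne j}(1-\tau m_{j'})\ge\prod_{j'\ne j}(1-\tau)^{m_{j'}}\ge(1-\tau)^m.$$
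The integral over $\tau$ is at least $1/(m+1)$. Recipes have nonnegative profit, so property 3 follows. □

## 5 POOLS WITH A SINGLE OUTLET

We treat a slightly more general problem, which is also needed in Section 6. Each pool is either *exclusive* or *shared*, and every shared pool has in-degree one. The set $H$ is partitioned into *blocks*, where the paths of a block have the same pool and the same sink. The BLOCK PROBLEM asks for an admissible flow of maximum profit in which every exclusive pool uses at most one block.

Suppose that all pools are exclusive. One block per arc $(p,t)$ gives SINGLE-OUT, and one block per path gives SINGLE-IN-AND-OUT. Hence the next result, with $\varepsilon$ rescaled, completes the proof of Theorem 3.1(a).

**PROPOSITION 5.1.** *For fixed $k\geq0$ and rational $\varepsilon\in(0,1)$, the BLOCK PROBLEM has a randomized polynomial algorithm with ratio $(3k+5)\frac{1+\varepsilon}{1-\varepsilon}$.*

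### 5.1 Templates

Put
$$\kappa=k+2,\qquad\delta=\frac{\varepsilon^3}{256\kappa^5},\qquad v_h=(e_h,g_h,1)\in\mathbb Q^\kappa.$$
The vector $\sum_{h\in H_t}x_hv_h$ records the excess, profit and load at sink $t$. A *template* $\gamma$ at $t$ consists of:

- linearly independent vectors $u_1,\dots,u_n$, with $1\le n\le\kappa$, each of the form $2^\iota v_h$ for some $h\in H_t$ and some integer $\iota$ with $|\iota|\le E$;
- a set of at most $2\kappa/\delta$ blocks ending at $t$, called *heavy*.

Here $E$ is a polynomial in $L$, specified in Lemma 5.2. For fixed $k$ and $\varepsilon$, there are polynomially many templates.

For $v$ in the span of $u_1,\dots,u_n$, let $\|v\|$ be the largest absolute coordinate of $v$ in this basis. The polytope $\Pi_\gamma$ has variables $x,z^1,\dots,z^n$, indexed by the paths $h\in H_t$ for which $v_h$ lies in this span. It also has a variable $y_B\ge0$ for each block $B$ ending at $t$. The other paths carry zero flow and are omitted from sums. The constraints are:
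$$x\text{ is admissible},\tag{3}$$
$$\sum_{B\text{ at }p}y_B\le1\quad(p\in P),\qquad y_B=1\quad(B\text{ heavy}),\tag{4}$$
$$x_h\le b_sy_B\quad(h=(s,p,t)\in B),\qquad\sum_{h\in B}x_h\le b_py_B\quad(B\text{ at }p),\tag{5}$$
$$\sum_h\|v_h\|x_h\le2\kappa,\qquad\sum_{h\in B}\|v_h\|x_h\le\delta y_B\quad(B\text{ not heavy}),\tag{6}$$
$$\sum_hz^j_hv_h=u_j,\qquad-x\le z^j\le x\quad(j=1,\dots,n).\tag{7}$$
Constraint (6) keeps rounding errors small, and (7) provides the means to cancel them.

**LEMMA 5.2.** *For a suitable polynomial $E$, the BLOCK PROBLEM has an optimal flow $x^*$ with the following property. If the restriction $x$ of $x^*$ to $H_t$ is nonzero, then $(x,y,z)\in\Pi_\gamma$ for some template $\gamma$ at $t$ and some $z$, where $y$ indicates the blocks used by $x$.*

PROOF. Fix an optimal selection of blocks, and let $x^*$ be an optimal vertex of the resulting LP. Its encoding length is polynomial in $L$. Below, $h$ ranges over the support of $x$. Define
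$$Z=\Big\{\sum_hz_hv_h:\ |z_h|\le x_h\Big\},$$
and let $n$ be the dimension of its span.

Choose $w_1,\dots,w_n\in Z$ with maximum absolute determinant in this span. By Cramer's rule, every point of $Z$ has all its $w$-coordinates in $[-1,1]$. Let $v_{hj}$ be the $j$th $w$-coordinate of $v_h$. Taking $z_h=x_h\operatorname{sgn}v_{hj}$ gives $\sum_hx_h|v_{hj}|\le1$. With $|v_h|_1=\sum_j|v_{hj}|$, we obtain $\sum_hx_h|v_h|_1\le n$. Moreover, $v_h/|v_h|_1\in Z$, since $Z$ is convex and contains all $\pm w_j$.

Let $\beta_h$ be the largest integer power of two with $\beta_hv_h\in Z$. Then $1/\beta_h\le2|v_h|_1$. The number $\max\{\beta:\beta v_h\in Z\}$ is the positive, finite value of an LP of polynomial size. Hence $|\log_2\beta_h|$ is bounded by a polynomial in $L$, which we take as $E$.

Among the vectors $\beta_hv_h$, choose $u_1,\dots,u_n$ with maximum absolute determinant. Cramer's rule gives $\|\beta_hv_h\|\le1$, and therefore
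$$\sum_h\|v_h\|x_h\le\sum_hx_h/\beta_h\le2n\le2\kappa.$$
Declare $B$ heavy if $\sum_{h\in B}\|v_h\|x_h>\delta$. There are at most $2\kappa/\delta$ such blocks, and (3)–(6) hold. Finally, (7) is solvable because $u_j\in Z$. □

### 5.2 Rounding at One Sink

Given $(x,y,z)\in\Pi_\gamma$, let each pool independently *request* at most one of its blocks ending at $t$, choosing $B$ with probability $y_B$. This is possible by (4).

**LEMMA 5.3.** *The requests determine an admissible flow $X'$, supported on the requested blocks, such that $\mathbb EX'\le x/2$ and*
$$\mathbb E\max\{g\cdot X',0\}\ge\frac{1-\varepsilon}{2(1+\varepsilon)}\,g\cdot x.$$

PROOF. Only paths with $x_h>0$ are considered. By (5), their blocks have $y_B>0$. Let $I_B$ indicate that $B$ is requested.

*Step 1: source and pool capacities.* For each source $s$, order its paths by nonincreasing $\|v_h\|$. Write $f\prec h$ if $f$ has the same source as $h$ and comes earlier. For $h=(s,p,t)\in B$, define
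$$\pi_h=\frac{I_B\,x_h}{y_B\big(2b_s-\sum_{f\prec h}x_f\big)},\qquad X_h=b_s\pi_h\prod_{f\prec h}(1-\pi_f).$$
By (3), the expression in parentheses in the denominator is at least $b_s$. So (5) gives $\pi_h\in[0,1]$, and we have $X_h\le I_Bx_h/y_B$. It follows from (5) that $X(p)\le b_p$. Also $X(s)=b_s(1-\prod_h(1-\pi_h))\le b_s$, where the product is over the paths from $s$.

The paths from $s$ to $t$ use different pools, so their variables $\pi_h$ are independent. The product of expectations telescopes:
$$\mathbb E\prod_{f\prec h}(1-\pi_f)=\frac{2b_s-\sum_{f\prec h}x_f}{2b_s}.$$
Hence $\mathbb EX_h=x_h/2$.

*Step 2: variance.* Let $\Phi=\sum_h\varphi_hX_h$, where the constants $\varphi_h$ satisfy $|\varphi_h|\le\|v_h\|$. The Efron–Stein inequality [6, Theorem 3.1] gives
$$\operatorname{Var}\Phi\le\sum_p\mathbb E(\Phi-\Phi_p)^2$$
for any functions $\Phi_p$ that do not depend on the request of $p$. If $p$ has a heavy block, its request is deterministic, and we take $\Phi_p=\Phi$. Otherwise, let $\Phi_p$ be the value of $\Phi$ when $p$ requests nothing.

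Suppose that such a pool requests $B$. The paths of $B$ have different sources. For $h\in B$, setting $\pi_h$ to zero removes $X_h$, and adds at most $X_h$ in total to the later paths of the same source. These paths have norm at most $\|v_h\|$. Writing $\omega_B=\sum_{h\in B}\|v_h\|x_h$, we get $|\Phi-\Phi_p|\le2\omega_B/y_B$. By (6),
$$\operatorname{Var}\Phi\le\sum_{B\text{ not heavy},\ y_B>0}\frac{4\omega_B^2}{y_B}\le4\delta\sum_B\omega_B\le8\kappa\delta.\tag{8}$$

*Step 3: exact correction.* Express all $v_h$ in the basis $u_1,\dots,u_n$, and let $\sigma_h=(z_h^1,\dots,z_h^n)/x_h\in[-1,1]^n$. Define
$$M=2\sum_hX_hv_h\sigma_h^{\top},\qquad\rho=\sum_hx_hv_h-2\sum_hX_hv_h.$$
By Step 1 and (7), $\mathbb EM$ is the identity matrix and $\mathbb E\rho=0$. Together, $M$ and $\rho$ have at most $2\kappa^2$ entries. By (8), each entry has variance at most $32\kappa\delta$.

Put $\zeta=\varepsilon/(2\kappa)$. By Chebyshev's inequality, the probability that some entry differs from its mean by more than $\zeta$ is at most $64\kappa^3\delta/\zeta^2=\varepsilon$. In that event, let $X'=0$.

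Otherwise, $M$ differs from the identity by at most $\kappa\zeta\le1/2$ in the maximum row sum norm. It is therefore invertible, and $\theta=M^{-1}\rho$ satisfies $\|\theta\|_\infty\le2\zeta$. Consequently $|\sigma_h\cdot\theta|\le\varepsilon$. Let
$$X'_h=\frac{1+\sigma_h\cdot\theta}{1+\varepsilon}\,X_h.$$
Then $0\le X'\le X$, and
$$\sum_hX'_hv_h=\frac{1}{1+\varepsilon}\Big(\sum_hX_hv_h+\frac{M\theta}2\Big)=\frac1{2(1+\varepsilon)}\sum_hx_hv_h.$$
Thus the excess, profit and sink load of $X'$ are exactly those of $x$, divided by $2(1+\varepsilon)$. In particular, $X'$ is admissible. Since this case has probability at least $1-\varepsilon$, the lemma follows. □

### 5.3 Combining the Sinks

PROOF OF PROPOSITION 5.1. For every template $\gamma$, introduce a weight $\lambda_\gamma\ge0$ and variables $(x^\gamma,y^\gamma,z^\gamma)$. Impose (3)–(7) on them, with all constant terms multiplied by $\lambda_\gamma$. If $\lambda_\gamma=0$, these variables vanish. Maximize $\sum_\gamma g\cdot x^\gamma$ subject to the additional constraints
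$$\sum_{\gamma\text{ at }t}\lambda_\gamma\le1\quad(t\in T),\qquad\sum_\gamma x^\gamma(i)\le b_i\quad(i\in S\cup P),\tag{9}$$
$$\sum_\gamma\sum_{B\text{ at }p}y_B^\gamma\le1\quad(p\text{ exclusive}).\tag{10}$$
This LP has polynomial size. By Lemma 5.2, its value is at least OPT. The algorithm solves it and then proceeds as follows.

1. Each sink independently draws one of its templates $\gamma$ with probability $\lambda_\gamma$, and none with the remaining probability.
2. Each sink independently draws requests as in Section 5.2, from the point $(x^\gamma,y^\gamma,z^\gamma)/\lambda_\gamma\in\Pi_\gamma$.
3. The sinks are ordered uniformly at random. Each exclusive pool is restricted to the first block requested from it, and is closed if there is none.
4. The best admissible flow under these restrictions is computed by LP and returned.

For the analysis, apply Lemma 4.2 with the sinks as agents and $N'=S\cup P$. Sink $t$ offers the flow $X'$ of Lemma 5.3, or zero if it drew no template. At a source or shared pool $i$, its claim is $X'(i)/b_i$. At an exclusive pool, its claim is 1 if a block of that pool was requested for $t$, and 0 otherwise.

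By (9) and Lemma 5.3, the expected claims at a source or shared pool sum to at most $1/2$. By (10), those at an exclusive pool sum to at most 1. A recipe visits at most $k+1$ sources and $k+1$ pools, so we can take $m=3(k+1)/2$.

The resulting flow $Y$ respects the sink capacities, since each sink receives flow only from its own admissible offer. By properties 1 and 2, $Y$ is feasible in step 4. By property 3, its expected profit is at least
$$\frac{2}{3k+5}\cdot\frac{1-\varepsilon}{2(1+\varepsilon)}\,\mathrm{OPT}.\qquad\square$$

## 6 POOLS WITH A SINGLE INLET

It remains to give the algorithms in Theorem 3.1(b). Independently for each pool, do the following. With probability $1/2$, leave it *free*. Otherwise, *pin* it to a uniformly random source in $S_p$ by deleting its other entering arcs. Pools without sources are ignored. Two procedures are applied to the resulting network.

*Procedure A.* For each free pool $p$ and each $s\in S_p$, introduce a weight $\lambda_{sp}\ge0$ and a flow $x^{sp}$ on specification. This flow may use only paths that pass through a pinned pool or start with the arc $(s,p)$. Maximize $\sum_{s,p}g\cdot x^{sp}$ subject to
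$$\sum_{s\in S_p}\lambda_{sp}\le1,\qquad x^{sp}(i)\le\lambda_{sp}b_i,\qquad\sum_{s,p}x^{sp}(i)\le b_i\qquad(i\in N).\tag{11}$$
Each free pool $p$ independently selects source $s$ with probability $\lambda_{sp}$, and is closed with the remaining probability. Return the best admissible flow for this selection. It is feasible in SINGLE-IN.

*Procedure B.* Apply Proposition 5.1 with ratio at most $3k+6$, taking the free pools as exclusive, the pinned pools as shared, and one block per arc $(p,t)$. The result is feasible in SINGLE-IN-OR-OUT.

**LEMMA 6.1.** *The expected profit of Procedure A is at least the value of its LP divided by $2k+4$.*

PROOF. Apply Lemma 4.2 with the free pools as agents and $N'=N$. A pool $p$ that selects $s$ offers $X=x^{sp}/\lambda_{sp}$, with claims $X(i)/b_i$. A closed pool offers zero. By (11), the expected claims at each node sum to at most 1. A recipe visits at most $2k+3$ nodes, so we can take $m=2k+3$. Only agent $p$ sends flow through the free pool $p$, so the merged flow respects the selection. □

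**PROPOSITION 6.2.** *For fixed $k$, Procedure A has ratio $4(k+2)(2d)^k$ for SINGLE-IN. The better of the two procedures has ratio $10(k+2)(2d)^k$ for SINGLE-IN-OR-OUT.*

PROOF. Let $x^*$ be optimal, and apply Lemma 4.1 to it, omitting zero recipes. Call a pool *mixing* if it has several active sources in $x^*$. A mixing pool serves only one sink. Any other pool in use has one active source, and we say that it is *pinned correctly* if it is pinned to that source. This happens with probability at least $1/(2d)$.

A recipe has type A if it visits no mixing pool, and type B otherwise. Let $G_A$ and $G_B$ be the total profits of the two types. Then $G_A+G_B\ge\mathrm{OPT}$.

For each recipe of type A, designate one of its pools in advance. The recipe *survives* if that pool is free and all its other pools are pinned correctly. A recipe of type B *survives* if its mixing pools are free and all its other pools are pinned correctly. In both cases, at least one of the at most $k+1$ pools is required to be free. Each recipe therefore survives with probability at least $\xi=\frac12(2d)^{-k}$.

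For a free pool $p$ with a unique active source $s$ in $x^*$, put $\lambda_{sp}=1$. Let $x^{sp}$ be the sum of the surviving type A recipes whose designated pool is $p$. Set all other variables to zero. These flows sum to at most $x^*$, so (11) holds. By Lemma 6.1, Procedure A earns at least $\xi G_A/(2k+4)$ in expectation. In SINGLE-IN there are no mixing pools, and the first claim follows.

The sum of the surviving type B recipes is feasible in the BLOCK PROBLEM of Procedure B, because every free pool it uses is mixing in $x^*$ and so serves one sink. Thus Procedure B earns at least $\xi G_B/(3k+6)$ in expectation. The expected profit of the better solution is at least
$$\xi\max\Big\{\frac{G_A}{2k+4},\frac{G_B}{3k+6}\Big\}\ge\frac{\xi\,(G_A+G_B)}{5k+10}\ge\frac{\mathrm{OPT}}{10(k+2)(2d)^k}.\qquad\square$$

This completes the proof of Theorem 3.1.

## 7 CONCLUSIONS

The four single-flow problems are all NP-hard, but no two of them have the same approximability. Under the complexity assumptions of Theorem 3.1, and allowing randomization, the best ratios are as follows.

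| Problem | $k$ fixed | $k$ part of the input |
|---|---|---|
| SINGLE-OUT | $\Theta(k)$ | exactly $\lvert T\rvert$ |
| SINGLE-IN-AND-OUT | $\Theta(k)$ | no finite ratio |
| SINGLE-IN-OR-OUT | $O_k(d^k)$, and not $d^{k-\varepsilon}$ for $k\ge1$ | exactly $\lvert T\rvert$ |
| SINGLE-IN | $O_k(d^k)$, and not $d^{k-\varepsilon}$ for $k\ge1$ | no finite ratio |

The exact constant in front of $k$, and the lower-order factors next to $d^k$, remain open. The algorithm of Section 5 is of theoretical interest only, as the degree of its running time grows quickly with $k$. For SINGLE-IN-AND-OUT, Theorem 3.1(d) shows that a deterministic algorithm with a finite ratio cannot have degree independent of $k$ unless FPT = W[1]. Whether SINGLE-OUT admits ratio $O(k)$ in time polynomial in both $L$ and $k$ is not settled here.
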